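# The Exact Storage-Retrieval Tradeoff in Private Information Retrieval with Short Messages and Sublinear Upload

Claude

*Autonomous unpublished manuscript*

**Abstract.** The storage-retrieval tradeoff in private information retrieval (PIR) is usually studied without counting the upload, and the standard codes use queries whose length is at least linear in the number $K$ of messages. When the messages are short, such queries are comparable in size to the whole database. We determine the tradeoff when the upload must be $o(K)$. The setting is single-round, zero-error, perfectly private retrieval from a fixed number $N$ of non-colluding servers, with the message length $L$ held fixed as $K$ grows. The storage code is arbitrary, and may be nonlinear and mix the messages. For every $N\ge3$, the optimal tradeoff between the fraction of the database stored per server and the normalized download per server is the polygon through the points $\left(\frac1t,\frac1{N-t-1}\right)$, $t=1,\dots,N-2$. The required upload jumps at this polygon. Every point on it can be approached with constant $L$ and upload $\exp(O(\sqrt{\log K\log\log K}))$. Every point below it needs upload at least $2^{-O(L)}K-1$, which is $K^{1-o(1)}$ as long as $L=o(\log K)$.

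## I. Introduction

A PIR system [1] stores $K$ messages on $N$ servers, and lets a user read one of them while hiding its index from each server. Sun and Jafar [2] found the smallest download for replicated storage. With less storage the download increases, and the rate of this increase is known mainly for prescribed classes of codes [3]–[7].

Let $\alpha$ and $\beta$ be the storage and the download per server per message bit, and let $\mu=\alpha/K$. If each message is encoded separately by an $(N,t)$ maximum distance separable (MDS) code, the optimal costs [3] converge, as $K$ grows, to

$$(\mu,\beta)=\left(\frac1t,\ \frac1{N-t}\right),\qquad t=1,\dots,N-1. \tag{1}$$

Unrestricted storage codes are harder to analyze, since both joint encoding [8], [9] and nonlinear encoding [10] can help. Building on the bounds of Tian [11], Guo, Zhou and Tian [12] gave a regime-wise factor-2 approximation of the unrestricted tradeoff, together with new codes and lower bounds, and left its precise characterization open.

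This formulation does not charge for the queries, which is justified when the messages are much longer than $K$. The situation is different for many short messages. For instance, the two base codes in [12] have one-bit messages and upload $\Theta(K)$ bits for fixed $N$, which is the order of the cost of downloading everything. The original aim of PIR [1] was communication sublinear in the size of the database. We therefore ask which storage-retrieval pairs are compatible with that aim.

For fixed $N$ and short messages we answer this question exactly, with no restriction on the storage code.

1. *The tradeoff.* It is the lower convex envelope of the points
$$(\mu,\beta)=\left(\frac1t,\ \frac1{N-t-1}\right),\qquad t=1,\dots,N-2. \tag{2}$$
These are the points (1) with one server removed. Joint and nonlinear encoding give no gain in this regime.
2. *Codes with subpolynomial upload.* The whole tradeoff can be approached with a constant message length and upload $K^{o(1)}$.
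3. *A linear lower bound on the upload.* Any code that improves on the tradeoff by a fixed amount has upload at least $2^{-O(L)}K-1$, where $L$ is the message length.

The closest earlier results are the following. For replicated storage, linear upload is necessary to meet the capacity exactly [13], [14]. Two-server schemes with short answers need linear upload [15], [16], which is the case $N=2$ of our lower bound. For replicated storage, Fosli, Ishai, Kolobov and Wootters [17] achieve $\beta=1/(N-d)$ with upload $O(K^{1/d})$, and the case $d=2$ is the point $t=1$ of (2). They also obtain high rates with subpolynomial upload by adding servers. PIR codes [18] run a given low-communication protocol on coded storage, but do not identify the optimal download. Finally, subpolynomial total communication on replicated storage is achieved in [19]–[22]. The techniques we borrow are credited where they are used.

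Section II defines the problem, and Section III states the results. Section IV gives two code constructions, and Section V derives the lower bound from three lemmas. Section VI concludes, and the appendices prove the lemmas.

## II. Problem Formulation

Write $[i:j]=\{i,\dots,j\}$, and take $\log$ to base 2. We use the model of [12] with binary alphabets.

The messages $W=(W_1,\dots,W_K)$ are independent and uniform on $\{0,1\}^L$. Server $n$ stores $S_n\in\mathcal S_n$, an arbitrary function of $W$. To retrieve $W_k$, the user draws a key $\mathbf F$ independent of $W$, and computes from it queries $Q_n^{[k]}$ in finite sets $\mathcal Q_n$. We may assume that $\mathbf F$ takes finitely many values. Server $n$ returns a binary string $A_n^{[k]}$ determined by $(Q_n^{[k]},S_n)$, whose length $\ell_n$ is determined by the query. Correctness and privacy mean that

$$H\big(W_k\mid A^{[k]}_{1:N},Q^{[k]}_{1:N}\big)=0,\qquad \Pr\big(Q_n^{[k]}=q\big)=\Pr\big(Q_n^{[k']}=q\big)$$

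for all $k,k',n,q$. The storage fraction, the download cost and the upload cost are

$$\mu=\frac1{NKL}\sum_{n=1}^N\log|\mathcal S_n|,\qquad \beta=\frac1{NL}\sum_{n=1}^N\mathbb E\,\ell_n,\qquad \gamma=\sum_{n=1}^N\log|\mathcal Q_n|.$$

**Definition 1.** A pair $(\mu^*,\beta^*)$ is *achievable with sublinear upload* if, for every $\epsilon>0$, there are a message length $L$ and codes of this length for all large $K$, with $\mu\le\mu^*+\epsilon$, $\beta\le\beta^*+\epsilon$ and $\gamma=o(K)$.

For fixed $L$ and bounded $\beta$, the condition $\gamma=o(K)$ says exactly that the total communication is a vanishing fraction of the database size.

## III. Main Results

### A. The Exact Characterization

Let $\mathcal R_N$ be the closed set of pairs that dominate, in both coordinates, a convex combination of the points (2). In particular, $\mathcal R_2$ is empty. The points (2) lie on the convex curve $1/\mu+1/\beta=N-1$. Joining consecutive points shows that $\mathcal R_N$ is given by

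$$t(t+1)\,\mu+(N-t-1)(N-t-2)\,\beta\ \ge\ N-1,\qquad t\in[0:N-2]. \tag{3}$$

**Theorem 1.** *For every $N\ge2$, a pair is achievable with sublinear upload if and only if it lies in $\mathcal R_N$.*

Both directions hold in a stronger form.

**Theorem 2.** *Let $N\ge3$.*

*(i) Each point in (2) is attained exactly, for all $K$, with $\gamma=O(\sqrt K)$ and a message length independent of $K$.*

*(ii) For every $(\mu^*,\beta^*)\in\mathcal R_N$ and $\epsilon>0$, there is a message length $L$ such that every $K\ge3$ admits a code with*
$$\mu\le\mu^*+\epsilon,\qquad\beta\le\beta^*+\epsilon,\qquad\gamma\le\exp\big(O(\sqrt{\log K\log\log K})\big).$$
*The implied constants may depend on every parameter except $K$.*

**Theorem 3.** *Let $N\ge2$, and let $(\mu^*,\beta^*)\notin\mathcal R_N$ be a pair of positive numbers. There is a constant $C=C(N,\mu^*,\beta^*)$ such that, for all $K$ and $L$, every code with $\mu\le\mu^*$ and $\beta\le\beta^*$ satisfies*
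$$\gamma+1\ \ge\ 2^{-CL}K.$$

*Proof of Theorem 1.* Theorem 2(ii) gives achievability. If $(\mu^*,\beta^*)$ is outside the closed set $\mathcal R_N$, then so is $(\mu^*+\epsilon,\beta^*+\epsilon)$ for some $\epsilon>0$. Theorem 3 then forces $\gamma=\Omega(K)$ for every fixed $L$. ∎

The same argument shows that the region is unchanged if we allow $L=o(\log K)$ and require $\gamma\le K^{1-\delta}$, for any fixed $\delta\in(0,1)$.

### B. Relation to Existing Codes

*Remark 1.* The points (1) are attained with a constant message length and upload $O(K)$ [4]. They lie outside $\mathcal R_N$, so this order of upload is optimal at constant message length, whatever storage code is used.

*Remark 2.* The cyclic permutation lemma of [12] turns a code for $N-1$ servers into one for $N$ servers, and multiplies $\mu$ and $\beta$ by $(N-1)/N$. It sends the $t$-th corner of $\mathcal R_{N-1}$ to $\frac{N-1}N\left(\frac1t,\frac1{N-t-2}\right)$, which meets the $t$-th inequality of (3) with equality. The resulting code is thus optimal under sublinear upload, but only ties with space-sharing.

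*Remark 3.* Suppose each server stores a fraction $1/t$ of the database, and the message length and the download are bounded. By Theorems 2(i) and 3, sublinear upload is possible with $t+2$ servers and impossible with $t+1$.

## IV. Codes with Short Queries

Fix $t\in[1:N-2]$ and put $r=N-t-1$. In both constructions the messages are stored as evaluations of polynomials of degree less than $t$, and each server expands a short query into $K$ coefficients.

### A. Construction-A: Attaining the Corner Points

We compress the queries of the star-product scheme [23] for two colluding servers. The compressed queries are private against a single server only.

Let $\mathbf e_k$ be the $k$-th unit vector. A *split of size $\nu$* consists of maps $\mathbf a:\{0,1\}^\nu\to\mathbb F_2^K$ and $\mathbf B:\{0,1\}^\nu\to\mathbb F_2^{K\times\nu}$, and for each $k$ a random triple $(\tau,\rho,\chi)$, such that

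$$\mathbf a(\tau)+\mathbf B(\rho)\chi=\mathbf e_k, \tag{4}$$

and neither the law of $\tau$ nor the law of $\rho$ depends on $k$.

A split of size $2\lceil\sqrt K\rceil+1$ always exists. Write the index as a pair $k=(k_1,k_2)$, and draw independent uniform vectors $\mathbf z_1,\mathbf z_2\in\mathbb F_2^{\lceil\sqrt K\rceil}$. Then

$$\mathbf e_{k_1}\otimes\mathbf e_{k_2}=(\mathbf z_1+\mathbf e_{k_1})\otimes(\mathbf z_2+\mathbf e_{k_2})+\big[\mathbf z_1\otimes\mathbf z_2+\mathbf e_{k_1}\otimes\mathbf z_2+\mathbf z_1\otimes\mathbf e_{k_2}\big].$$

This is (4) with $\tau=(\mathbf z_1+\mathbf e_{k_1},\mathbf z_2+\mathbf e_{k_2})$, $\rho=(\mathbf z_1,\mathbf z_2)$ and $\chi=(1,\mathbf e_{k_1},\mathbf e_{k_2})$.

Choose distinct elements $\xi_1,\dots,\xi_N$ of a finite field $\mathbb F$ of characteristic 2. A *subquery marking server $n_0$* is formed as follows. The user draws $(\tau,\rho,\chi)$ and an independent uniform $\mathbf z\in\mathbb F^\nu$.

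- Server $n_0$ receives $\tau$, and computes $\mathbf c_{n_0}=\mathbf a(\tau)$.
- Each server $n\ne n_0$ receives $\rho$ and $\chi+(\xi_n-\xi_{n_0})\mathbf z$. It multiplies the latter by $\mathbf B(\rho)$ to get $\mathbf c_n$.

The masked vector is uniform and independent of $\rho$, so the subquery is private. By (4), for every $n$,

$$\mathbf c_n=\mathbf g(\xi_n)+\mathbb 1[n=n_0]\,\mathbf e_k,\qquad \mathbf g(x)=\mathbf B(\rho)\big(\chi+(x-\xi_{n_0})\mathbf z\big), \tag{5}$$

and the entries $g_j$ of $\mathbf g$ have degree at most one.

**Example.** Let $(N,t)=(4,2)$. Message $j$ is a polynomial $C_j$ of degree at most one, and server $n$ stores $C_j(\xi_n)$. To a subquery it replies with $\sum_jc_{n,j}C_j(\xi_n)$. If server 1 is marked, the other three replies determine the quadratic $G=\sum_jg_jC_j$, and server 1 returns $G(\xi_1)+C_k(\xi_1)$. A second subquery, marking server 2, gives $C_k(\xi_2)$. Hence $(\mu,\beta)=(1/2,1)$.

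The general code has $L=rt\log|\mathbb F|$.

- **Storage:** Message $j$ consists of $r$ polynomials $C_{j,l}$, $l\in[0:r-1]$, of degree less than $t$. Server $n$ stores all the values $C_{j,l}(\xi_n)$, so $\mu=1/t$.
- **Retrieval:** For each $i\in[0:t-1]$ and $l\in[0:r-1]$, the user sends an independent subquery marking server $i+l+1$. Let $\mathbf c_n^{(i,l)}$ be the resulting vectors. For each $i$, server $n$ returns
$$\sum_{j,l}c^{(i,l)}_{n,j}C_{j,l}(\xi_n)=G_i(\xi_n)+\sum_l\mathbb 1[n=i+l+1]\,C_{k,l}(\xi_n),$$
where $\deg G_i\le t$ by (5). For each $i$, the $N-r=t+1$ unmarked servers determine $G_i$. The user thus learns every $C_{k,l}$ at $t$ distinct points, and recovers $W_k$. Each server sends $t$ symbols, so $\beta=1/r$.

The upload is $O(\nu)$, which proves Theorem 2(i).

*Remark 4.* Any smaller split lowers the upload at all corner points at once. The recent preprint [22] obtains communication $2^{O((\log\log K)^2)}$ from a decoding identity of the same shape as (4). We have not checked that it meets our definition, and no result here depends on it.

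### B. Construction-B: Subpolynomial Upload

We use the matching vector families of Grolmusz [24], in the form stated in [21, Theorem 3.3]. For each fixed odd prime $p$, there are vectors $\mathbf u_j,\mathbf v_j\in\mathbb Z_{2p}^\nu$, $j\in[1:K]$, with $\nu=\exp(O(\sqrt{\log K\log\log K}))$, such that $\langle\mathbf u_j,\mathbf v_k\rangle$ is 0 or 1 modulo $p$, and vanishes modulo $2p$ exactly when $j=k$.

By negating the $\mathbf u_j$ and appending a coordinate, we replace each inner product $x$ by $1-x$. Its residues $b_{jk}$ modulo 2 and $b'_{jk}$ modulo $p$ then satisfy

$$b_{jk},\,b'_{jk}\in\{0,1\},\qquad b_{jk}\,b'_{jk}=\mathbb 1[j=k]. \tag{6}$$

The construction has two steps. The first turns short queries into evaluations of quadratic polynomials. It uses one prime as the characteristic and the other in the exponent, an idea from [20], [21], [25]. The second compresses the answers. It combines the repair of Reed–Solomon codes by linear functionals [26] with asymptotic interference alignment [27].

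**Evaluation points.** Fix an integer $d\ge1$, and let $\Delta=2rt+2Nd$. Choose a prime $p>2^{\Delta^{N+1}}$. Let $\zeta$ have order $p$ in the algebraic closure of $\mathbb F_2$, and put $\mathbb F=\mathbb F_2(\zeta)$. Since $|\mathbb F|>p$, the degree of $\zeta$ exceeds $\Delta^{N+1}$. Set

$$f=\zeta,\qquad\omega_n=\zeta^{\Delta^n},\qquad\xi_n=f+\omega_n,\qquad n\in[1:N].$$

The monomials of total degree less than $\Delta$ in $f,\xi_1,\dots,\xi_N$ are linearly independent over $\mathbb F_2$. Indeed, an invertible linear substitution would turn a relation among them into a nonzero relation of total degree less than $\Delta$ in $f,\omega_1,\dots,\omega_N$. By uniqueness of base-$\Delta$ expansions, this would be a nonzero polynomial of degree less than $\Delta^{N+1}$ that vanishes at $\zeta$. In particular, the points $\xi_n$ are distinct.

Write $\xi^e=\prod_n\xi_n^{e_n}$. Let $\Lambda:\mathbb F\to\mathbb F_2$ be an $\mathbb F_2$-linear map that equals 1 on $f^{rt-1}\prod_n\xi_n^{d-1}$, and 0 on the other monomials of total degree less than $\Delta$.

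**Storage.** Message $j$ consists of the $L=rtd^N$ bits $w_j(l,i,e)$, where $l\in[0:r-1]$, $i\in[0:t-1]$ and $e\in[0:d-1]^N$. Define

$$C_j(x)=\sum_{l,i,e}w_j(l,i,e)\,f^{tl}\,\xi^e\,x^i .$$

Server $n$ stores $C_j(\xi_n)$ for every $j$. This value lies in the binary span of the monomials $f^{tl}\xi^e$ with $l<r$, $e_n\le d+t-2$, and all other exponents less than $d$. It therefore takes $rd^{N-1}(d+t-1)$ bits.

In $C_j(f)$, the message bits are the coefficients of the distinct monomials $f^{tl+i}\xi^e$. Hence the bits of $W_k$ are, in a different order,

$$\Lambda\big(f^{e_0}\xi^e\,C_k(f)\big),\qquad e_0\in[0:rt-1],\quad e\in[0:d-1]^N. \tag{7}$$

**Queries.** The user draws independent uniform $\mathbf z\in\mathbb F^\nu$ and $\mathbf z'\in\mathbb Z_p^\nu$. Let $\kappa_j=\zeta^{\langle\mathbf u_j,\mathbf z'\rangle}$. Server $n$ receives

$$\mathbf y_n=\omega_n\mathbf z+\kappa_k^{-1}\mathbf v_k\in\mathbb F^\nu,\qquad\mathbf y'_n=\mathbf z'-\Delta^n\mathbf v_k\in\mathbb Z_p^\nu .$$

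The matching vectors are read modulo 2 in $\mathbb F$, and modulo $p$ in $\mathbb Z_p$. The vector $\mathbf y_n'$ is uniform, and $\mathbf y_n$ is uniform given $\mathbf z'$. The pair is therefore uniform for every $k$, which gives privacy. The upload is $O(\nu)$.

Server $n$ computes $c_{n,j}=\omega_n\langle\mathbf u_j,\mathbf y_n\rangle\,\zeta^{\langle\mathbf u_j,\mathbf y_n'\rangle}$ for every $j$. Since $\omega_n=\xi_n-f$, substitution gives $c_{n,j}=g_j(\xi_n)$, where

$$g_j(x)=\kappa_j\Big((x-f)\langle\mathbf u_j,\mathbf z\rangle+\kappa_k^{-1}b_{jk}\Big)(x-f)^{1-b'_{jk}} .$$

By (6), $g_j$ is a polynomial of degree at most two with $g_j(f)=\mathbb 1[j=k]$. Thus server $n$ can compute $G(\xi_n)$ for the polynomial $G=\sum_jg_jC_j$, and

$$\deg G\le t+1,\qquad G(f)=C_k(f).$$

**Answers.** Let $\lambda_n=\prod_{n'\ne n}(f-\xi_{n'})/(\xi_n-\xi_{n'})$. Server $n$ returns the bits

$$\Lambda\big(f^{rl}\,\xi^e\,\lambda_nG(\xi_n)\big)$$

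for all $l\in[0:t-1]$ and all $e$ with $e_n\le d+r-2$ and the other exponents less than $d$. These are $td^{N-1}(d+r-1)$ bits.

For $i\in[0:r-1]$, the polynomial $x^iG(x)$ has degree at most $N-1$. Lagrange interpolation at $f$ therefore gives

$$\Lambda\big(f^{rl+i}\xi^eC_k(f)\big)=\sum_{n=1}^N\Lambda\big(f^{rl}\,\xi^e\,\xi_n^i\,\lambda_nG(\xi_n)\big).$$

For $e\in[0:d-1]^N$, every term on the right has been downloaded. Since $rl+i$ ranges over $[0:rt-1]$, the user obtains all the bits (7). The costs are

$$\mu=\frac1t\Big(1+\frac{t-1}d\Big),\qquad\beta=\frac1r\Big(1+\frac{r-1}d\Big). \tag{8}$$

### C. Applying Space-Sharing

Split each message into a fixed number of parts, and use an independent copy of Construction-B on each part, possibly with different values of $t$. Then $(\mu,\beta)$ is the length-weighted average of the corresponding points (8), and the uploads add. Large $d$ and suitable rational weights bring this average within $\epsilon$ of any convex combination of the points (2). None of these choices depends on $K$, so Theorem 2(ii) follows. ∎

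## V. A Lower Bound for Arbitrary Storage Codes

### A. Three Lemmas

For a nonempty set $P$ of servers, let

$$\Gamma(P)=H(S_P)-\sum_{i\in P}H\big(S_i\mid S_{P\setminus\{i\}}\big)$$

be the dual total correlation [28] of their contents. For an $(N,t)$ MDS code it equals 0 if $|P|\le t$, and $KL$ otherwise.

For a set $\mathcal B$ of servers, a *$\mathcal B$-view for $W_k$* is a freshly drawn key together with the answers $A^{[k]}_{\mathcal B}$ that it produces. All views use the same messages and independent keys.

The plan is as follows. Given $S_{P\setminus\{i\}}$, a $(P\cup\{j\})$-view involves only two unknown servers, and two servers with short queries and short answers reveal little. Whatever such views do reveal is therefore almost determined by each $S_{P\setminus\{i\}}$, and so is bounded by $\Gamma(P)$. The rest of the message has to be paid for by dependence among the other answers.

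The first lemma is a form of the two-query bound of Kerenidis and de Wolf [15]. It makes no decodability assumption and allows any distribution of the data.

**Lemma 1.** *Let $\pi,\pi'$ be distributions on sets of size at most $2^v$, and let $W$ be any random variable with finite range. Let $a(q,W)$ and $a'(q',W)$ be functions with values in a set of size $B$. Suppose that $X_1,\dots,X_{\bar K}\in\{0,1\}^L$ are conditionally independent given $W$, and that $X_i$ is generated as follows: draw $(q,q')$, independently of $W$, from a coupling $\pi_i$ of $\pi$ and $\pi'$, and pass $(q,q',a(q,W),a'(q',W))$ through a channel that may depend on $i$. Then*
$$I(W;X_{1:\bar K})\le2^{L+1}\bar K\left(\frac{2B^2\ln(2^{v+1}B)}{\bar K}\right)^{1/8}.$$

The second lemma is the only place where privacy and the upload bound are used.

**Lemma 2.** *For all integers $J,M\ge1$ there is a constant $C=C(N,J,M)$ with the following property. Consider a private, not necessarily correct, scheme whose answers have at most $JL$ bits and for which $\gamma+1\le2^{-CL}K$. Let $P\neq\emptyset$, and let $j_1,\dots,j_{M'}\notin P$, where $M'\le M$ and repetitions are allowed. Let $U_k$ consist of one $(P\cup\{j_c\})$-view for $W_k$ for each $c\in[1:M']$. Then*
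$$\frac1K\sum_{k=1}^KI(W_k;U_k)\le\frac{\Gamma(P)}K+\frac3J .$$

The third lemma bounds the dependence among the answers from below.

**Lemma 3.** *Let $J\ge1$ be an integer. Suppose that $\sum_n\mathbb E\ell_n\le DL$ and $H(W_k\mid A^{[k]}_{1:N},\mathbf F)\le DL/J$ for all $k$. Then there is a positive integer $m\le(1+NJ)^{J-1}$ such that, whenever $1\le|P|\le N-1$,*
$$\frac1K\sum_{k=1}^K\Big[\sum_{j\notin P}H\big(A_j^{[k]}\mid A_P^{[k]},\mathbf F,Z_k\big)-H\big(A^{[k]}_{P^c}\mid A_P^{[k]},\mathbf F,Z_k\big)\Big]\ge\frac1K\sum_{k=1}^KH(W_k\mid U_k)-\frac{(N+2)DL}J .$$
*Here $Z_k$ consists of $m$ views of all the servers for $W_k$, and $U_k$ consists of $Jm$ views of $P\cup\{j\}$ for $W_k$, for each $j\notin P$. Their keys are independent of $\mathbf F$.*

### B. Proof of Theorem 3

Choose $\epsilon\in(0,1)$ with $(\mu^*+\epsilon,\beta^*+\epsilon)\notin\mathcal R_N$. Put

$$D=N\beta^*,\qquad J=\left\lceil\frac{(N+2)D+3}\epsilon\right\rceil,\qquad M=(1+NJ)^J,$$

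and let $C$ be given by Lemma 2. Suppose that some code has $\mu\le\mu^*$, $\beta\le\beta^*$ and $\gamma+1<2^{-CL}K$. We derive a contradiction.

*Step 1: The storage.* Let $h_a$ be the average of $H(S_P)/(KL)$ over all sets $P$ of size $a$. This sequence is nondecreasing, and it is concave by submodularity. We have $h_0=0$ and $h_1\le\mu$, and correctness gives $h_N=1$. The average of $1-\Gamma(P)/(KL)$ over all sets of size $a$ is

$$x_a=1-h_a+a(h_a-h_{a-1}).$$

These numbers satisfy

$$x_1=1,\qquad x_a-x_{a+1}=a(2h_a-h_{a-1}-h_{a+1})\ge0,\qquad x_N=N(h_N-h_{N-1})\ge0 .$$

There is thus a random integer $T\in[1:N]$ with $\Pr(T\ge a)=x_a$. Telescoping gives

$$\mathbb E\,\frac1T=\sum_{a=1}^{N-1}(2h_a-h_{a-1}-h_{a+1})+(h_N-h_{N-1})=h_1\le\mu . \tag{9}$$

*Step 2: Truncation.* Replace each answer longer than $JL$ bits by the empty string, and use these truncated answers from now on. Whether any answer is dropped depends only on the key. By Markov's inequality this has probability at most $D/J$. Hence $H(W_k\mid A^{[k]}_{1:N},\mathbf F)\le DL/J$.

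Lemma 3 therefore applies. Its variable $U_k$ contains at most $NJm\le M$ views, so Lemma 2 applies to $U_k$.

*Step 3: The answers.* Let $\eta_a$ be the average of $H(A^{[k]}_{\mathcal B}\mid\mathbf F,Z_k)/L$ over all $k$ and all sets $\mathcal B$ of size $a$. Put $\theta_a=\eta_{a+1}-\eta_a$. The key fixes the answer lengths, so $\eta_1\le\beta$. Submodularity then gives

$$\beta\ge\theta_0\ge\theta_1\ge\dots\ge\theta_{N-1}\ge0 .$$

Combine Lemmas 2 and 3, average over all sets $P$ of size $a$, and divide by $L\ge1$. By the choice of $J$,

$$y_a:=(N-a)\theta_a-\sum_{i=a}^{N-1}\theta_i\ \ge\ x_a-\epsilon,\qquad a\in[1:N-1]. \tag{10}$$

*Step 4: Combining the bounds.* Since $y_{N-1}=0$, inequality (10) gives $\Pr(T\ge N-1)\le\epsilon$. For $N=2$ this is already a contradiction. For $N\ge3$, put $T'=\min(T,N-2)$. Then (9) yields

$$\mathbb E\,\frac1{T'}\le\mu+\epsilon . \tag{11}$$

Let $w_0=0$, and let $w_a=1/(N-a-1)$ for $a\in[1:N-2]$. This sequence increases to $w_{N-2}=1$. The definition of $y_a$ gives $\theta_a-\theta_{a+1}=w_a(y_a-y_{a+1})$ for $a\in[1:N-2]$. Summing by parts and using (10),

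$$\beta\ \ge\ \theta_1-\theta_{N-1}=\sum_{a=1}^{N-2}(w_a-w_{a-1})\,y_a\ \ge\ \sum_{a=1}^{N-2}(w_a-w_{a-1})(x_a-\epsilon)=\mathbb E\,\frac1{N-T'-1}-\epsilon . \tag{12}$$

By (11) and (12), the pair $(\mu^*+\epsilon,\beta^*+\epsilon)$ dominates the combination of the points (2) with weights $\Pr(T'=t)$. It thus lies in $\mathcal R_N$, contrary to the choice of $\epsilon$. ∎

## VI. Conclusion

For a fixed number of servers and many short messages, we have characterized the storage-retrieval tradeoff under sublinear upload, over all storage codes. Space-sharing between Reed–Solomon codes is optimal. At constant message length, subpolynomial upload suffices in the interior of the region, and linear upload is necessary outside it.

Our results do not determine the tradeoff with unrestricted upload that is studied in [12]. Theorem 3 also gives no information once $L$ exceeds a constant multiple of $\log K$. Finally, the constant $C$ and the field in Construction-B are very large, and reducing them is left open.

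## Appendix A: Proof of Lemma 1

We use the matrix form of the two-query argument [29]. Its independent signs are replaced by martingale differences, as in the online learning of quantum states [30].

Discard the queries of probability zero. Fix a symbol $c\in\{0,1\}^L$, and define

$$\Phi_i(w)=\Pr(X_i=c\mid W=w),\qquad\bar\Phi_i=\Pr(X_i=c\mid X_{1:i-1}).$$

Let $\mathbf s(w)$ be the unit vector whose entry $(q,b)$ is $\sqrt{\pi(q)}\,\mathbb 1[b=a(q,w)]$. Define $\mathbf s'(w)$ from $\pi'$ and $a'$ in the same way. Let $\psi_i(q,q',b,b')\in[0,1]$ be the probability that the $i$-th channel outputs $c$ on this input. Then $\Phi_i(w)=\mathbf s(w)^{\mathsf T}\mathbf M_i\,\mathbf s'(w)$, where

$$\mathbf M_i\big((q,b),(q',b')\big)=\frac{\pi_i(q,q')\,\psi_i(q,q',b,b')}{\sqrt{\pi(q)\pi'(q')}} .$$

For any unit vectors $\mathbf s,\mathbf s'$, the Cauchy–Schwarz inequality with respect to $\pi_i$ gives

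$$|\mathbf s^{\mathsf T}\mathbf M_i\mathbf s'|\le\Big(\sum_q\big(\textstyle\sum_b|s_{q,b}|\big)^2\Big)^{1/2}\Big(\displaystyle\sum_{q'}\big(\textstyle\sum_{b'}|s'_{q',b'}|\big)^2\Big)^{1/2}\le B .$$

Thus the operator norm of $\mathbf M_i$ is at most $B$.

The variables $\varepsilon_i=\mathbb 1[X_i=c]-\bar\Phi_i$ lie in $[-1,1]$ and have mean zero given $X_{1:i-1}$. Conditional independence gives

$$\mathbb E[\varepsilon_i\mid W,X_{1:i-1}]=\Phi_i(W)-\bar\Phi_i,\qquad\bar\Phi_i=\mathbb E[\Phi_i(W)\mid X_{1:i-1}].$$

Consequently

$$\sum_i\mathbb E\big(\Phi_i(W)-\bar\Phi_i\big)^2=\mathbb E\sum_i\varepsilon_i\Phi_i(W)\le\mathbb E\,\Big\|\sum_i\varepsilon_i\mathbf M_i\Big\| . \tag{13}$$

We bound the last term by the method of Ahlswede and Winter [31]. Let $\mathbf H_i$ be the symmetric matrix with zero diagonal blocks and off-diagonal blocks $\mathbf M_i$ and $\mathbf M_i^{\mathsf T}$. Its order is at most $d_0=2^{v+1}B$, and the norm in (13) is the largest eigenvalue of $\sum_i\varepsilon_i\mathbf H_i$.

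For $\lambda>0$, Hoeffding's lemma applied to each eigenvalue of $\mathbf H_i$ gives $\mathbb E[e^{\lambda\varepsilon_i\mathbf H_i}\mid X_{1:i-1}]\preceq e^{\lambda^2B^2/2}\mathbf I$. Removing the terms one at a time, last to first, with the Golden–Thompson inequality $\operatorname{tr}e^{\mathbf X+\mathbf Y}\le\operatorname{tr}(e^{\mathbf X}e^{\mathbf Y})$, we get

$$\mathbb E\operatorname{tr}\exp\Big(\lambda\sum_i\varepsilon_i\mathbf H_i\Big)\le d_0\,e^{\bar K\lambda^2B^2/2}.$$

Jensen's inequality and the best choice of $\lambda$ now bound (13) by $B\sqrt{2\bar K\ln d_0}$. A second use of Jensen's inequality gives

$$\frac1{\bar K}\sum_i\mathbb E\,\big|\Phi_i(W)-\bar\Phi_i\big|^{1/2}\le\Big(\frac{2B^2\ln d_0}{\bar K}\Big)^{1/8}. \tag{14}$$

The function $\phi(x)=-x\log x$ has $\int_0^1\phi'(x)^2\,dx=(\log e)^2<4$. Hence $|\phi(x)-\phi(x')|\le2|x-x'|^{1/2}$ on $[0,1]$. Finally, $I(W;X_i\mid X_{1:i-1})$ is the sum of $\mathbb E[\phi(\bar\Phi_i)-\phi(\Phi_i(W))]$ over the $2^L$ symbols $c$. The chain rule and (14) complete the proof. ∎

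## Appendix B: Proof of Lemma 2

*Step 1: Replacing the views by guesses.* Let $p_k(x\mid U_k)=\Pr(W_k=x\mid U_k)$. A *guess of $W_k$* is obtained by generating $U_k$ with fresh keys and drawing a symbol from $p_k(\cdot\mid U_k)$. Given $W$, a guess has the law

$$\Psi_k(x\mid W)=\mathbb E\big[p_k(x\mid U_k)\mid W\big].$$

By Jensen's inequality, applied conditionally on $W$,

$$H(W_k\mid U_k)=\mathbb E\log\frac1{p_k(W_k\mid U_k)}\ge\mathbb E\log\frac1{\Psi_k(W_k\mid W)} . \tag{15}$$

Let $s=J2^L$. Let $X$ consist of $s$ guesses of each message, all conditionally independent given $W$. Let $n_k(x)$ count the guesses of $W_k$ that equal $x$. Then $(n_k(x)+1)/(s+2^L)$ is a probability distribution in $x$ determined by $X$.

A binomial variable $Y$ with parameters $(s,\psi)$ satisfies $\mathbb E[1/(Y+1)]\le1/((s+1)\psi)$. Using this fact, Jensen's inequality and (15),

$$H(W_k\mid X)\le\mathbb E\log\frac{s+2^L}{n_k(W_k)+1}\le\mathbb E\log\frac{s+2^L}{(s+1)\Psi_k(W_k\mid W)}\le H(W_k\mid U_k)+\frac2J .$$

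Since the messages are independent, it follows that

$$\sum_kI(W_k;U_k)\le\sum_kI(W_k;X)+\frac{2K}J\le I(W;X)+\frac{2K}J . \tag{16}$$

*Step 2: Comparing with the storage.* Write $P_i=P\setminus\{i\}$. The chain rule gives $H(S_P\mid X)\ge\sum_{i\in P}H(S_i\mid S_{P_i},X)$. Equivalently,

$$I(S_P;X)\le\Gamma(P)+\sum_{i\in P}I(S_i;X\mid S_{P_i}).$$

Add the nonnegative quantity $I(W;X\mid S_P)$ once to the left side, and $|P|\ge1$ times to the right side. As $S_P$ is a function of $W$, this yields

$$I(W;X)\le\Gamma(P)+\sum_{i\in P}I(W;X\mid S_{P_i}). \tag{17}$$

*Step 3: Applying Lemma 1.* Fix $i\in P$, and condition on a value of $S_{P_i}$. This changes the law of $W$, but not the channel from $W$ to $X$.

Consider one guess of $W_k$, which uses $M'$ keys. Let $q$ list the $M'$ queries that these keys produce for server $i$. Let $q'$ list, for each $c$, the query that the $c$-th key produces for server $j_c$. Let $a(q,W)$ and $a'(q',W)$ be the corresponding lists of answers, each padded with zeros to $JL$ bits.

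The keys are independent, and each contributes one query to each list. By privacy, neither the law of $q$ nor that of $q'$ depends on $k$.

The guess can be generated from $(q,q',a(q,W),a'(q',W))$ without further access to $W$. First draw the keys from their conditional law given $(q,q')$. Then compute the answers of the servers in $P_i$ from the fixed value of $S_{P_i}$. This completes $U_k$, and it remains to sample from $p_k(\cdot\mid U_k)$.

Lemma 1 therefore applies with $\bar K=sK$, $v=M\gamma$ and $B=2^{MJL}$. Averaging over the value of $S_{P_i}$ and summing over $i$,

$$\frac1K\sum_{i\in P}I(W;X\mid S_{P_i})\le NJ\,2^{2L+1}\left(\frac{2^{2MJL+1}(M\gamma+MJL+1)}K\right)^{1/8}.$$

Since $L\ge1$, the eighth power of the right side is at most $2^{C'L}(\gamma+1)/K$ for some $C'=C'(N,J,M)$. With $C=C'+8\log J$, the hypothesis on $\gamma$ makes the right side at most $1/J$. Together with (16) and (17), this proves the lemma. ∎

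## Appendix C: Proof of Lemma 3

We choose the numbers of views by a pigeonhole argument familiar from correlation rounding [32].

*Step 1: Choosing $m$.* Let $Z_{k,m}$ consist of $m$ views of all the servers for $W_k$. The average over $k$ of $H(A^{[k]}_{1:N}\mid\mathbf F,Z_{k,m})$ lies in $[0,DL]$ and is nonincreasing in $m$. Hence, for some $m=(1+NJ)^i$ with $0\le i<J$, the differences

$$\delta_k=H\big(A^{[k]}_{1:N}\mid\mathbf F,Z_{k,m}\big)-H\big(A^{[k]}_{1:N}\mid\mathbf F,Z_{k,(1+NJ)m}\big)$$

have average at most $DL/J$. Fix this $m$. Then fix $k$ and $P$, and write $Z=Z_{k,m}$ and $A=A^{[k]}_{1:N}$.

*Step 2: Choosing a part of $U_k$.* Arrange $U_k$ into blocks $V_1,\dots,V_{Jm}$, each containing one $(P\cup\{j\})$-view for every $j\notin P$. As $U_k$ and $Z$ are conditionally independent given $W$,

$$\sum_{l=0}^{Jm-1}I(V_{l+1};Z\mid V_{1:l})=I(U_k;Z)\le I(W;Z)\le mDL .$$

Choose $l$ whose term is at most $DL/J$, and let $U=V_{1:l}$. Jointly with $(Z,U)$, the pair $(\mathbf F,A_{P\cup\{j\}})$ has the same law as one component of $V_{l+1}$. Therefore

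$$I(A_{P\cup\{j\}};Z\mid\mathbf F,U)\le DL/J,\qquad j\notin P. \tag{18}$$

Moreover, $U$ is a function of at most $NJm$ further views of all the servers. Hence

$$I(A;U\mid\mathbf F,Z)\le\delta_k . \tag{19}$$

*Step 3: The inequality.* In the next two displays every term is conditioned on $\mathbf F$, which is independent of $(W,Z,U)$. We have

$$\begin{aligned}
\sum_{j\notin P}H(A_j\mid A_P,Z)&-H(A_{P^c}\mid A_P,Z)\\
&\ge\sum_{j\notin P}H(A_j\mid A_P,Z,U)-H(A_{P^c}\mid A_P,Z,U)-\delta_k\\
&\ge I(A_{P^c};Z\mid A_P,U)-\sum_{j\notin P}I(A_j;Z\mid A_P,U)-\delta_k\\
&\ge I(A;Z\mid U)-\sum_{j\notin P}I(A_{P\cup\{j\}};Z\mid U)-\delta_k\\
&\ge I(A;Z\mid U)-(N-1)DL/J-\delta_k .
\end{aligned}$$

The first step uses (19). The second uses $\sum_{j\notin P}H(A_j\mid A_P,U)\ge H(A_{P^c}\mid A_P,U)$. The third uses the chain rule and $P^c\ne\emptyset$, and the fourth uses (18).

Each of $A$ and $Z$ leaves at most $DL/J$ bits of uncertainty about $W_k$, and $U$ is a part of $U_k$. Thus

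$$I(A;Z\mid U)\ge H(W_k\mid U)-H(W_k\mid A)-H(W_k\mid Z)\ge H(W_k\mid U_k)-2DL/J .$$

Substituting this bound and averaging over $k$ proves the lemma. ∎
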